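\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\Ucal}{\mathcal U}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\bU}{\mathbf U}
\newcommand{\bV}{\mathbf V}
\newcommand{\bX}{\mathbf X}
\newcommand{\bY}{\mathbf Y}
\newcommand{\hU}{\hat{\mathbf U}}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\step}[1]{\par\medskip\noindent\underline{\textbf{#1:}}\par\smallskip\noindent}

\begin{document}
\title{Hybrid Coding and the Second-Order Term in Testing Against Independence over a Noisy Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

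\begin{abstract}
Testing against independence over a discrete memoryless channel is considered. Sreekumar and G\"und\"uz proved a strong converse for this problem: the least type II error probability is $\exp(-n\theta+o(n))$, with the same $\theta$ at every type I level $\epsilon\in(0,1)$. We determine the term of order $\sqrt n$ for sources of full support, when $\theta$ lies strictly between zero and the centralized exponent, under a boundedness condition on the ways in which source and channel can be matched. The condition holds for every such source if the channel has binary input or lies outside a fixed null set, and for every channel if the source is doubly symmetric binary. The optimal test channel need not be unique or regular, and the pair may be unmatched, partly matched or fully matched. The coefficient solves a Gaussian optimization problem that does not involve the blocklength, and it is attained by hybrid digital--analog coding. The converse shows that near-optimal encoders are themselves hybrid. For arbitrary finite sources and channels, we obtain a converse with remainder $O(\sqrt n)$.
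\end{abstract}

\section{Introduction}
Distributed hypothesis testing under a communication constraint goes back to Ahlswede and Csisz\'ar \cite{AC}. An observer sees $\bU=U^n$, a detector sees $\bV=V^n$, and the detector must decide, with limited help from the observer, which joint law produced the samples. In \emph{testing against independence} (TAI) the hypotheses are
\begin{equation}
H_0:\ (\bU,\bV)\sim P_{UV}^n,\qquad H_1:\ (\bU,\bV)\sim P_U^n\times P_V^n .
\end{equation}
Other alternatives are treated in \cite{Han,RW,WW26}, and other communication constraints in \cite{SW,BSW}.

We study the noisy-channel model of Sreekumar and G\"und\"uz \cite{SG1,SG2}. A possibly stochastic encoder $f_n$ maps $\bU$ to $\bX\in\X^m$, where $m=\lfloor\tau n\rfloor$ and $\tau>0$ is fixed. The codeword passes through a discrete memoryless channel $\Gamma=P_{Y|X}$ with output $\bY$, and the detector accepts $H_0$ with probability $g_n(\bV,\bY)$. The type I and type II error probabilities are denoted by $\alpha_n$ and $\beta_n$. Alphabets are finite and logarithms are natural. Without loss of generality $P_U,P_V>0$, the rows of $\Gamma$ are distinct, and every output can occur. We write $\Y(x)$ for the support of row $x$, $C$ for the capacity, $q$ for the capacity-achieving output law, and $R=\tau C$.

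\begin{definition}
For $\epsilon\in(0,1)$, $\beta_n^*(\epsilon)$ is the minimum of $\beta_n$ over all $(f_n,g_n)$ with $\alpha_n\le\epsilon$.
\end{definition}

Let
\[
\theta=\theta(R):=\max\{I(V;W):\ I(U;W)\le R,\ V-U-W\}.
\]
This is the optimal exponent as $\epsilon\to0$ \cite{SG1}. The main theorem of \cite{SG2}, written out there for $\tau=1$, is the strong converse
\begin{equation}\label{old}
-\log\beta_n^*(\epsilon)=n\theta+o(n),\qquad\epsilon\in(0,1).
\end{equation}
For a noiseless link, Liu, van Handel and Verd\'u \cite{LHV} obtained a converse with remainder $O(\sqrt n)$, and Liu \cite{Liu} bounded the dispersion of the related one-helper source coding problem. Here we find the exact $\sqrt n$ term in \eqref{old} when $P_{UV}>0$, $0<\theta<I(U;V)$, and condition (B) below holds.

The answer differs from that for joint source--channel coding under an excess-distortion criterion, where the source and channel dispersions add \cite{WIK,KV}. In TAI the encoder does not see $\bV$, so it cannot know how good the channel realization must be for the test to succeed. A digital code gains nothing from a realization better than its design point. Uncoded transmission does gain, but it is first-order optimal only if source and channel are matched \cite{GRV}. Kochman, Ordentlich and Polyanskiy \cite{KOP} used this tension to prove an $\Omega(n^{-1/2})$ gap in expected distortion for a binary problem. To obtain an exact coefficient, one has to identify all the analog behavior that a near-optimal code can have.

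Our direct part uses hybrid coding, which is developed in \cite{MLK} and applied to testing in \cite{SG1}. The converse begins, like that of \cite{SG2}, with a change of measure \cite{TW}, after which the posterior of $\bU$ is close to a product law. We draw two samples from this posterior and exchange half of their coordinates. The exchange turns out to preserve, at most channel uses, the product of the two channel rows. This four-point identity is the one used in direct sum testing \cite{DG}. By an argument of Friedgut--Kalai--Naor type \cite{FKN,JOW}, it forces most channel inputs to be functions of a few source letters, given digital data. The fluctuations are then controlled by the Efron--Stein inequality, in the spirit of the variance bounds for information densities in \cite{PV}.

We use two standard inequalities. Here $d_H$ is the Hamming distance.

\begin{lemma}[\cite{Marton,BLM}]\label{tools}
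(a) A law $\mu$ and a product law $\nu$ on $\Ucal^n$ have a coupling with $\E d_H\le\sqrt{nD(\mu\|\nu)/2}$.
(b) If $F$ is a function of independent variables and $F_i$ does not depend on the $i$th of them, then $\Var F\le\sum_i\E(F-F_i)^2$.
\end{lemma}

We also use, often without comment, that each moment of $\log\PP(A|B)$ is bounded in terms of the alphabet size of $A$ alone.

The next lemma describes $\theta$ by a supporting hyperplane, following the method of \cite{WiWy}. For a law $\pi$ on $\Ucal$, let $\bar\pi$ be its image under $P_{V|U}$. For a law $\rho$ of $V$, put
\[
a_\rho(u)=\sum_vP_{V|U}(v|u)\log\frac{\rho(v)}{P_V(v)} .
\]

\begin{lemma}\label{plane}
Let $R>0$, and let $\lambda\ge0$ be a supergradient of the concave function $\theta(\cdot)$ at $R$. There is $\phi:\Ucal\to\mathbb R$ with $\E\phi(U)=\theta-\lambda R$ such that, for all $\pi$,
\[
\Delta(\pi):=\langle\pi,\phi\rangle+\lambda D(\pi\|P_U)-D(\bar\pi\|P_V)\ge0 .
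\]
If $P_{UV}>0$ and $0<\theta<I(U;V)$, then $0<\lambda<1$, and every $\pi$ in the compact set $\Pi:=\{\Delta=0\}$ is positive and satisfies
\begin{equation}\label{tangent}
a_{\bar\pi}(u)=\phi(u)+\lambda\log\frac{\pi(u)}{P_U(u)},\qquad u\in\Ucal .
\end{equation}
In that case an optimal $W$ has $I(U;W)=R$ and all its posteriors $P_{U|W=w}$ in $\Pi$.
\end{lemma}
\begin{IEEEproof}
A test channel is a decomposition of $P_U$ into posteriors. Hence the upper concave envelope of $D(\bar\pi\|P_V)-\lambda D(\pi\|P_U)$ equals $\theta-\lambda R$ at the interior point $P_U$. Take $\phi$ to be a supporting hyperplane there.

Under the further assumptions, $\lambda>0$ because $\theta(\cdot)$ has not reached its maximum. Also $\lambda\le\theta/R<1$, by strict data processing for the positive kernel $P_{V|U}$. If $\pi\in\Pi$, then for all $\pi'$,
\[
\lambda D(\pi'\|P_U)-\langle\pi',a_{\bar\pi}-\phi\rangle\ge\Delta(\pi')\ge0,
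\]
with equality at $\pi'=\pi$. The Gibbs variational principle gives \eqref{tangent}. Finally, an optimal $W$ satisfies $0\le\E\Delta(P_{U|W})=\lambda(I(U;W)-R)\le0$.
\end{IEEEproof}

For the rest of this section, assume $P_{UV}>0$ and $0<\theta<I(U;V)$, and fix $\lambda$ and $\phi$. The set $\Pi$ may be infinite. We now define the pieces from which hybrid codes are built.

\begin{definition}
A \emph{cell} $c=(k,l,\mu,\chi)$, with $k+l\ge1$, consists of a prior $\mu$ on $\Ucal^k$ and maps $\chi_1,\dots,\chi_l:\Ucal^k\to\X$. It generates $U^k\sim\mu$ and $X_i=\chi_i(U^k)$, and then $V^k$ and $Y^l$ through $P_{V|U}$ and $\Gamma$. The cell is \emph{matched} if, for every possible $y^l$, the posterior of $U^k$ given $y^l$ is a product $S_1\times\dots\times S_k$ with all $S_j=S_j(y^l)\in\Pi$. Its \emph{graph} joins channel position $i$ to source position $j$ if $\chi_i$ depends on $u_j$. The set of matched cells with connected graph is denoted by $\mathcal C$.
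\end{definition}

The one-vertex members of $\mathcal C$ are called \emph{digital}. They are a source letter with a prior in $\Pi$, and a channel use with a fixed input. Our condition is
\begin{equation}
\text{$k+l$ is bounded on $\mathcal C$.}\tag{B}
\end{equation}
Under (B), $\mathcal C$ is a finite union of closed subsets of simplices, and so is compact.

To check (B) we need a little more notation. Let $\mathsf w(x)\in\mathbb R^{\Y}$ equal $\log\Gamma(\cdot|x)$ minus its arithmetic mean on $\Y(x)$, and zero off $\Y(x)$. Call $\chi:\Ucal^k\to\X$ \emph{additive} if $\Y(\chi(u^k))$ is constant and $\mathsf w(\chi(u^k))$ is a sum of functions of single coordinates. Such a map depends on fewer than $|\X|$ coordinates, since a sum of $d$ nonconstant functions of distinct coordinates takes more than $d$ values. A \emph{cross ratio} of two laws $p,p'$ with the same support is a number $p(a)p'(b)/(p(b)p'(a))$. A \emph{parallelogram} consists of laws $p_{00},p_{01},p_{10},p_{11}$ with the same support such that $p_{00}p_{11}\propto p_{01}p_{10}$ and $p_{00}\notin\{p_{01},p_{10}\}$. It contains at least three distinct laws.

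\begin{lemma}\label{suff}
Condition (B) holds if the rows of $\Gamma$ contain no parallelogram, or if $\Pi$ contains none. If the rows and $\Pi$ have no common cross ratio other than $1$, then all cells in $\mathcal C$ are digital.
\end{lemma}
\begin{IEEEproof}
In a matched cell all posteriors are positive, so $\Y(\chi_i(u^k))$ is constant. If possible outputs $y^l,\tilde y^l$ differ only at $i$, Bayes' rule gives, as functions of $u^k$,
\[
\frac{\Gamma(\tilde y_i|\chi_i(u^k))}{\Gamma(y_i|\chi_i(u^k))}\propto\prod_j\frac{S_j(\tilde y^l)(u_j)}{S_j(y^l)(u_j)} .
\]
Thus $\chi_i$ is additive. Also, $S_j(\tilde y^l)/S_j(y^l)$ is determined up to a constant by $(y_i,\tilde y_i)$, and it is nonconstant for some such pair exactly when $i$ and $j$ are joined. So every edge yields a common cross ratio other than $1$.

Each neighbor of $j$ can multiply some ratio $S_j(u)/S_j(u')$ by a cross ratio of $\Gamma$ exceeding $1$. There are finitely many pairs $(u,u')$ and cross ratios, and these ratios are bounded on $\Pi$. Hence source vertices, like channel vertices, have bounded degree. A channel vertex of degree at least two yields a parallelogram of rows, and a source vertex of degree at least two yields one in $\Pi$. Under either hypothesis a connected cell is therefore a star of bounded size.
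\end{IEEEproof}

A parallelogram of rows is a nontrivial affine relation among the $\mathsf w(x)$. So (B) holds, whatever the source, for all binary-input channels, all $|\X|$-ary symmetric and erasure channels, and all channels outside a Lebesgue-null set.

For $c\in\mathcal C$ define $\xi=(\xi_1,\xi_2,\xi_3)$ by
\[
\xi_1=\sum_{j=1}^k\Big[\log\frac{\bar S_j(V_j)}{P_V(V_j)}-a_{\bar S_j}(U_j)\Big],\qquad
\xi_2=\sum_{j=1}^k\log\frac{S_j(U_j)}{P_U(U_j)},\qquad
\xi_3=\sum_{i=1}^l\log\frac{\Gamma(Y_i|X_i)}{q(Y_i)},
\]
where $S_j=S_j(Y^l)$. Let $\Sigma(c)=\E_c[\operatorname{Cov}_c(\xi|U^k)]$.

\begin{definition}
A \emph{design} is a finite measure $\omega$ on $\mathcal C$ such that, for some capacity-achieving input law $P_X$,
\begin{equation}\label{design}
\int\sum_{j}\PP_c(U_j=\cdot)\,d\omega=P_U,\qquad
\int\sum_{i}\PP_c(X_i=\cdot)\,d\omega=\tau P_X,\qquad
\int\E_c\xi_2\,d\omega=R .
\end{equation}
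The set of matrices $\int\Sigma(c)\,d\omega$, over all designs, is denoted by $\mathcal K$.
\end{definition}

An optimal $W$ and a capacity-achieving $P_X$ give a design with digital cells only. Under (B), $\mathcal K$ is thus nonempty, compact and convex. Put
\begin{align}
t(x_1,x_2,x_3)&=x_1+\lambda x_2-(x_2-x_3)^+,\notag\\
\psi(z)&=\max_{r\in\mathbb R,\ \Sigma\in\mathcal K}\PP\big(t(G_1,r+G_2,G_3)\ge z\big),\qquad (G_1,G_2,G_3)\sim N(0,\Sigma),\label{psi}\\
\Psi(L)&=\E\,\psi(L-G_0),\qquad G_0\sim N(0,\Var\phi(U)).\notag
\end{align}
Since $\xi_1$ has mean zero given $(U^k,Y^l)$, $G_1$ is independent of $(G_2,G_3)$. Its variance is positive: otherwise $\bar S_j=P_V$ almost surely, whereas \eqref{tangent} and \eqref{design} give $\int\sum_j\E_cD(\bar S_j\|P_V)\,d\omega=\theta>0$. By compactness, the variables in \eqref{psi} have uniformly bounded densities. The maximum exists because the probability vanishes as $|r|\to\infty$. It follows that $\psi$ and $\Psi$ are Lipschitz and decrease strictly from $1$ to $0$.

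\section{Main result}

\begin{theorem}\label{main}
Suppose that $P_{UV}>0$, $0<\theta<I(U;V)$, and (B) holds. Then, for every $\epsilon\in(0,1)$,
\begin{equation}\label{exp}
-\log\beta_n^*(\epsilon)=n\theta+\sqrt n\,\Psi^{-1}(1-\epsilon)+o(\sqrt n).
\end{equation}
Without these three assumptions, there is a constant $K$, depending only on $(P_{UV},\Gamma,\tau)$, such that for all $n$ and $\epsilon$,
\begin{equation}\label{univ}
-\log\beta_n^*(\epsilon)\le n\theta+K\sqrt{n/(1-\epsilon)} .
\end{equation}
\end{theorem}

As an illustration, let the source be doubly symmetric binary with crossover probability $p\in(0,\frac12)$, and write $R=\log2-h_b(d)$ with $d\in(0,\frac12)$. Here $h_b$ is the binary entropy, and $p*d=p(1-d)+d(1-p)$. We may take $\phi$ constant, and strict convexity of $h_b(p*h_b^{-1}(\cdot))$ \cite{WZ} gives $\Pi=\{(d,1-d),(1-d,d)\}$. Hence (B) holds for every channel. Every design has $\Sigma_{11}=p(1-p)\log^2\frac{1-p*d}{p*d}$, and $\Sigma_{33}$ is also fixed if the capacity-achieving input is unique. Now $t\le x_1+\lambda x_3$, with equality only when $x_2=x_3$. So in that case the coefficient in \eqref{exp} is at most
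\begin{equation}\label{gauss}
\sqrt{\Sigma_{11}+\lambda^2\Sigma_{33}}\ \Phi^{-1}(\epsilon),
\end{equation}
where $\Phi$ is the standard normal distribution function. Equality holds exactly when some design has $G_2=G_3$.
\begin{itemize}
\item For a noisy binary symmetric channel and $\tau=1$, the cell $X=U$ attains \eqref{gauss}.
\item For the same channel and $\tau\ne1$, all cells are digital by Lemma \ref{suff}. The coefficient is strictly below \eqref{gauss}, and it is negative at $\epsilon=\frac12$.
\item Let inputs $0,1$ see a binary symmetric channel with crossover probability $d$, let a third input be received perfectly, and let $\tau=R/C<1$. Then \eqref{gauss} is attained by the design that has $X=U$ on the noisy channel uses and is digital elsewhere. No purely digital design attains it.
\end{itemize}

\begin{IEEEproof}[Proof of Theorem \ref{main}]
A \emph{layout} is a partition of the $n$ source positions and $m$ channel positions into cells from $\mathcal C$. It defines an encoding map, and a law $Q$ under which the cells are independent. Let $\Xi=(\Xi_1,\Xi_2,\Xi_3)$ be the sum of $\xi$ over its cells. Put $\Xi_0=\sum_j\phi(U_j)$ and $G_{0,n}=(\Xi_0-n\theta+n\lambda R)/\sqrt n$. By \eqref{tangent},
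\begin{equation}\label{ident}
\log\frac{Q(\bU|\bY)}{P_U^n(\bU)}=\Xi_2,\qquad
\log\frac{Q(\bV|\bY)}{P_V^n(\bV)}=\Xi_0+\Xi_1+\lambda\Xi_2 .
\end{equation}
Given $\bU$ and the layout, $\Xi$ is a sum of independent, uniformly bounded vectors. After centering and division by $\sqrt n$, it is therefore uniformly close, in the bounded-Lipschitz metric, to the Gaussian vector with the same covariance. When this covariance approaches $\mathcal K$, the bounded densities in \eqref{psi} make the resulting approximation of probabilities uniform in $r$ and $z$. Both parts of the proof use this fact.

\step{Achievability by random layouts}
Fix $L$ with $\Psi(L)>1-\epsilon$, and consider the source types $P$ within $K_0/\sqrt n$ of $P_U$, for a large constant $K_0$. Assign to each a pair $(r,\omega)$ that nearly attains $\psi(L-G_{0,n})$, taken from a finite list that does not depend on $n$. By Carath\'eodory's theorem we may assume that $\omega$ has finite support. By continuity we may mix into it a small multiple of a digital design.

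Choose integers $n_{c,u^k}=n\omega(c)\mu_c(u^k)+O(\sqrt n)$ such that the patterns $u^k$ together have the letter counts of $P$, the cells occupy $m$ channel uses, and
\[
\sum n_{c,u^k}\,\E_c[\xi_2|u^k]=nR+r\sqrt n+O(1).
\]
To do so, round the nominal counts and then correct those of the digital cells. The last requirement is met by moving counts between digital source cells $\pi\neq\pi'$ at a letter where $\pi(u)\ne\pi'(u)$. Two such cells are present because $R>0$.

Form layouts from $\sum_{u^k}n_{c,u^k}$ copies of each $c$, placing the source and channel positions by independent uniform permutations. A sequence $\mathbf u$ \emph{fits} a layout $a$ if its pattern counts are the $n_{c,u^k}$. For fitting pairs, $M_P:=Q_a(\mathbf u)/P_U^n(\mathbf u)$ depends only on $P$. By Stirling's formula, the fitting sequences have $Q_a$-probability at least $n^{-K_1}$ for a constant $K_1$. Hence a random layout fits a given $\mathbf u$ of type $P$ with probability at least $n^{-K_1}/M_P$.

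Draw $\lceil n^{K_1+1}M_P\rceil$ layouts for each $P$. The encoder uses the first layout $A$ that fits $\bU$. If there is none, or if the type is not one of those considered, it sends i.i.d.\ capacity-achieving inputs. This happens with probability as small as we wish when $K_0$ and $n$ are large. The output law satisfies
\[
P_{\bY}(\mathbf y)\le q^m(\mathbf y)+\sum_P\sum_aQ_a(\mathbf y)/M_P .
\]
For $a\ne A$, the channel permutation of $a$ is independent of $(\bU,A,\bY)$. Averaging over it bounds $Q_a(\bY)$ by the reciprocal of the size of the type class of $\bY$. That type is within $O_P(n^{-1/2})$ of $q$. So by Markov's inequality, outside encoding failure and an event of vanishing probability,
\[
P_{\bY}(\bY)\le n^{K_2}\big(q^m(\bY)+Q_A(\bY)/M_P\big),\qquad
P_{\bV\bY}(\bV,\bY)\ge n^{-K_2}Q_A(\bV,\bY)/M_P ,
\]
for a constant $K_2$. The second bound holds even for the joint law of $(A,\bV,\bY)$, because $(P,a,\mathbf v,\mathbf y)\mapsto Q_a(\mathbf v,\mathbf y)/M_P$ has polynomial total mass. Bayes' rule gives $\log(M_Pq^m(\bY)/Q_A(\bY))=\Xi_2-\Xi_3$. With \eqref{ident}, we obtain
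\[
\log\frac{P_{\bV\bY}(\bV,\bY)}{P_V^n(\bV)P_{\bY}(\bY)}\ge\Xi_0+t(\Xi)-O(\log n).
\]
Given $(\bU,A)$, the vector $\Xi$ has mean $(0,nR+r\sqrt n,nR)+O(1)$ and covariance $n\int\Sigma\,d\omega+O(\sqrt n)$. Thus the left side exceeds $n\theta+\sqrt nL$ with probability greater than $1-\epsilon$ for large $n$, on average over the codebook and hence for some codebook. The test with this threshold has $\beta_n\le e^{-n\theta-\sqrt nL}$.

\step{Decomposing the log-likelihood ratio}
Let $R>0$. For any encoder, let $\PP$ be the law under $H_0$ conditioned on an event $\{\bU\in\mathcal G\}$ of probability $p_n$. The kernels that generate $\bV$ and $\bY$ are unchanged. Define
\begin{gather*}
\ell=\log\frac{\PP(\bV|\bY)}{P_V^n(\bV)},\qquad
\jmath=\log\frac{\PP(\bU|\bY)}{P_U^n(\bU)},\qquad
\Xi_3=\log\frac{\Gamma^m(\bY|\bX)}{q^m(\bY)},\\
\pi_j=\PP(U_j=\cdot\,|U^{j-1},\bY),\qquad \rho_j=\PP(V_j=\cdot\,|V^{j-1},\bY).
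\end{gather*}
The chain rule gives
\begin{equation}\label{dec}
\ell=\Xi_0+\lambda\jmath+\sum_j(\zeta_j+e_j)+\Lambda,
\end{equation}
where
\[
\zeta_j=\log\frac{\bar\pi_j(V_j)}{P_V(V_j)}-a_{\bar\pi_j}(U_j),\qquad
e_j=a_{\bar\pi_j}(U_j)-\phi(U_j)-\lambda\log\frac{\pi_j(U_j)}{P_U(U_j)},\qquad
\Lambda=\sum_j\log\frac{\rho_j(V_j)}{\bar\pi_j(V_j)} .
\]
Given $(U^{j-1},V^{j-1},\bY)$, the pair $(U_j,V_j)$ has law $\pi_jP_{V|U}$. So $\zeta_j$ and $e_j$ have conditional means $0$ and $-\Delta(\pi_j)$, and they have bounded second moments. Direct summation gives
\begin{equation}\label{expm}
\E e^{\Lambda}\le1,\qquad \E e^{\jmath-\Xi_3}\le1/p_n .
\end{equation}
Given $\bX$, the variable $\Xi_3$ has mean at most $nR$ and variance $O(n)$.

Take $\mathcal G=\Ucal^n$, and apply Chebyshev's inequality to the sums and Markov's inequality to \eqref{expm}. This gives $\PP(\ell>b)\le(1-\epsilon)/2$ for $b=n\theta+K'\sqrt{n/(1-\epsilon)}$ and a constant $K'$. Since $1-\epsilon\le\PP(\ell>b)+e^b\beta_n$, we obtain \eqref{univ}. If $R=0$, then $\beta_n\ge1-\epsilon$ and \eqref{univ} is immediate.

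\step{Change of measure}
We return to the assumptions of \eqref{exp}. Suppose that, for infinitely many $n$, some code has $\alpha_n\le\epsilon$ and $\beta_n\le e^{-n\theta-\sqrt nL}$. We must show that $\Psi(L)\ge1-\epsilon$.

A stochastic encoder is a mixture of deterministic ones. By Markov's inequality we may take it to be deterministic, at the price of replacing $\epsilon$ by $\epsilon+O(1/n)$ and multiplying the bound on $\beta_n$ by $n$. Fix $\eta\in(0,1-\epsilon)$. Let $\mathcal G$ be the set of $\mathbf u$ whose conditional acceptance probability under $H_0$ is at least $\eta$. Then $p_n$ is bounded away from zero. From now on $\PP$ is the law conditioned on this set. With $b=n\theta+\sqrt nL-2\log n$, the bound on $\beta_n$ gives $p_n\E[g_n\mathbf 1\{\ell<b\}]\le1/n$. Hence
\begin{equation}\label{goal}
1-\epsilon\le\eta+p_n\PP(\ell\ge b)+o(1),
\end{equation}
and $\PP(\ell\ge b|\bU)\ge\eta/2$ outside an event of probability $O(1/n)$.

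Up to terms free of $Y_i$, $\ell$ equals $\log\PP(Y_i|\bV,\bY_{-i})-\log\PP(Y_i|\bY_{-i})$, where $\bY_{-i}$ omits coordinate $i$. A similar expression holds for $V_j$. Lemma \ref{tools}(b) therefore gives $\E\Var(\ell|\bU)=O(n)$. Whenever $\PP(\ell\ge b|\bU)\ge\eta/2$, Chebyshev's inequality gives $\E[\ell|\bU]\ge b-\sqrt{2\Var(\ell|\bU)/\eta}$. Since $|\ell|=O(n)$, it follows that $\E\ell\ge n\theta-O(\sqrt n)$. Also $\E\Xi_0=n(\theta-\lambda R)+O(\sqrt n)$ and $\E\jmath=I(\bX;\bY)-\log p_n\le nR+O(1)$. Taking expectations in \eqref{dec}, we find
\begin{equation}\label{gap}
\E\jmath=nR+O(\sqrt n),\qquad
\sum_j\E\big[\Delta(\pi_j)+D(\bar\pi_j\|\rho_j)\big]=O(\sqrt n).
\end{equation}
The conditional second moment of $e_j$ is a continuous function of $\pi_j$, and it vanishes on $\Pi$ by \eqref{tangent}. So $\sum_j\E e_j^2=o(n)$, and \eqref{dec} yields
\begin{equation}\label{src}
\ell\le\Xi_0+\lambda\jmath+\sum_j\zeta_j+o_P(\sqrt n).
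\end{equation}

\step{The hybrid structure of the encoder}
Say that a property holds for \emph{most} indices if the expected number of indices at which it fails is $o(n)$. Write $a_i\approx b_i$ if, for every $\varepsilon>0$, $\|a_i-b_i\|\le\varepsilon$ for most $i$. Appendix \ref{appA} derives the following from \eqref{gap}.

\begin{proposition}\label{struct}
There is a random variable $Z$, which includes $\bU$ and is independent of $(\bV,\bY)$ given $\bU$, and a layout determined by $Z$, such that:
\begin{enumerate}
\item[(i)] the layout maps $\bU$ to $\bX$;
\item[(ii)] its posteriors satisfy $S_j(\bY)\approx\pi_j$;
\item[(iii)] its law satisfies $Q(X_i=\cdot\,|\bV,\bY)\approx\PP(X_i=\cdot\,|\bV,\bY)$;
\item[(iv)] for every continuous $F(c,u^k)$, the sum over its cells of $F(c,\bU_c)-\E_cF(c,U^k)$ is $o_P(n)$, where $\bU_c$ is the part of $\bU$ in cell $c$.
\end{enumerate}
\end{proposition}

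We check that this layout is nearly a design. The type of $\bU$ tends to $P_U$ in probability. If $\hat P$ is the type of $\bX$, then $I(\bX;\bY)\le m\,\E I(\hat P,\Gamma)+O(\log n)$. So, by \eqref{gap}, $\hat P$ approaches the set of capacity-achieving laws. The variable $\jmath/n$ is bounded above, is at most $R+o_P(1)$ by \eqref{expm}, and has mean tending to $R$. Hence it tends to $R$ in probability. By (ii), so do $\Xi_2/n$ and $\E[\Xi_2|Z]/n$.

Give each cell of the layout mass $1/n$. By (i) and (iv), this measure satisfies \eqref{design} up to $o_P(1)$. Applying (iv) to the conditional covariances, and using the compactness of $\mathcal C$, we obtain
\begin{equation}\label{cov}
\dist\big(n^{-1}\operatorname{Cov}(\Xi|Z),\ \mathcal K\big)=o_P(1).
\end{equation}

\step{Bounding the acceptance probability}
By Bayes' rule and \eqref{ident},
\begin{equation}\label{N}
N:=\log\frac{\PP(\bU|\bV,\bY)}{Q(\bU|\bV,\bY)}=\jmath-\ell+\Xi_0+\Xi_1-(1-\lambda)\Xi_2 .
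\end{equation}
Under either law, the posterior of $\bU$ given $(X_i,\bV,\bY)$ does not depend on $Y_i$. Thus, up to terms free of $Y_i$, $N$ equals
\[
\log\PP(X_i|\bV,\bY)-\log Q(X_i|\bV,\bY).
\]
The second probability is bounded below, so this difference is $\approx0$ by (iii). It also has a bounded fourth moment. Lemma \ref{tools}(b), applied given $(Z,\bV)$, now shows that
\[
N=\bar N+o_P(\sqrt n),\qquad\text{where }\bar N=\E[N|Z,\bV].
\]

Given $(Z,\bY)$, the difference $\sum_j\zeta_j-\Xi_1$ is a sum of independent centered terms, of total variance $o_P(n)$ by (ii). So \eqref{src} and \eqref{N} imply, for some $\varepsilon_n\to0$,
\[
\PP\big((1-\lambda)(\jmath-\Xi_2)>\bar N+\varepsilon_n\sqrt n\big)\le\varepsilon_n^2 .
\]
Given $Z$, the variable $\jmath-\Xi_2$ is a function of $\bY$ and $\bar N$ is a function of $\bV$, so they are independent. Let $d=d(Z)$ be the largest number with $\PP(\jmath-\Xi_2\ge d|Z)\ge\varepsilon_n$. Then each of
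\[
\jmath\le\Xi_2+d,\qquad \bar N\ge(1-\lambda)d-\varepsilon_n\sqrt n
\]
fails with probability at most $\varepsilon_n$. We also have $\jmath\le\Xi_3+o_P(\sqrt n)$ by \eqref{expm}. Substituting in \eqref{N} gives
\begin{align*}
\ell&\le\Xi_0+\Xi_1+\min\{\Xi_2+d,\ \Xi_3\}-(1-\lambda)(\Xi_2+d)+o_P(\sqrt n)\\
&=\Xi_0+t(\Xi_1,\Xi_2+d,\Xi_3)+o_P(\sqrt n).
\end{align*}
Define $r=r(Z)$ by $\E[\Xi_2|Z]+d=nR+r\sqrt n$. We have $\E[\Xi_1|Z]=0$ and $\E[\Xi_3|Z]\le nR$, and $t$ is nondecreasing in its last argument. The Gaussian approximation given $Z$, together with \eqref{cov}, yields
\[
\PP(\ell\ge b)\le\E\,\psi(L-G_{0,n})+o(1).
\]
The law of $\bU$, multiplied by $p_n$, is at most $P_U^n$. Hence $p_n\PP(\ell\ge b)\le\Psi(L)+o(1)$. Inserting this in \eqref{goal} and letting $\eta\to0$ completes the proof.
\end{IEEEproof}

\section{Conclusion}
We have refined the strong converse for TAI over a noisy channel to an exact second-order expansion, for sources of full support with $0<\theta<I(U;V)$ that satisfy (B) together with the channel. In this range hybrid coding is second-order optimal at every degree of matching. Outside it we have proved only the upper bound \eqref{univ}. Condition (B) can fail only if both the channel rows and $\Pi$ contain parallelograms. The graph in Appendix \ref{appA} may then have unbounded components, and we do not know whether finite cells still suffice.

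\appendices
\section{Proof of Proposition \ref{struct}}\label{appA}
Write $O=(\bV,\bY)$, and let $\bY^{i,y}$ be $\bY$ with coordinate $i$ replaced by $y$. A copy $\bU'$ of the source has codeword $\bX'=f_n(\bU')$. The letter $K$ denotes constants.

Two facts are used repeatedly. First, by Fano's inequality, sequences at expected Hamming distance $o(n)$ have conditional entropy $o(n)$ given each other. Second, given $(\bU,\bV,\bY_{-i})$, each $y\in\Y(X_i)$ has probability bounded below. So replacing $\bY$ by $\bY^{i,y}$ increases the mean of a nonnegative function of $(\bU,O)$ by at most a constant factor.

\step{The posterior is nearly a product}
Define laws on $\Ucal$, determined by $O$, by
\[
s_j(u)\propto P_U(u)\,e^{(a_{\rho_j}(u)-\phi(u))/\lambda},\qquad \sigma_j(u)\propto s_j(u)P_{V|U}(V_j|u).
\]
Since $P_{V|U}>0$, they are bounded below and Lipschitz in $\rho_j$. By \eqref{tangent} and \eqref{gap},
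\begin{equation}\label{sj}
s_j\approx\pi_j,\qquad\dist(s_j,\Pi)\approx0 .
\end{equation}
With $\sigma=\prod_j\sigma_j$, Bayes' rule and the chain rule give
\begin{equation}\label{prod}
\E D(\PP_{\bU|O}\|\sigma)=\sum_j\E\big[D(\pi_j\|s_j)-D(\rho_j\|\bar s_j)\big]=o(n).
\end{equation}
By Lemma \ref{tools}(a), given $O$ we can couple $\bU$ with $\hU\sim\sigma$ so that $\E d_H(\bU,\hU)=o(n)$. If $\hU'$ is any other variable with law $\sigma$ given $O$, its \emph{lift} $\bU'$ is drawn from the conditional law of $\bU$ given $(O,\hU)$, evaluated at $(O,\hU')$. Then $(\bU',\hU',O)$ has the law of $(\bU,\hU,O)$.

For $T\subseteq\{1,\dots,m\}$, define $\sigma_j^T$ like $\sigma_j$, but from $\rho_j^T=\PP(V_j=\cdot\,|V^{j-1},\bY_{T^c})$. We have $\sum_j\E D(\rho_j\|\rho_j^T)=I(\bV;\bY_T|\bY_{T^c})\le|T|\log|\Y|$. Pinsker's inequality gives
\begin{equation}\label{infl}
\sum_j\E\|\sigma_j-\sigma_j^T\|^2\le K|T| .
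\end{equation}

\step{Close source sequences have close codewords}
Suppose that $\E d_H(\bU',\bU'')=o(n)$, and that, given either sequence alone, $\bY_{T^c}$ has the law of the channel output for its codeword. The set $T$ may be random, in which case everything is conditioned on it. Then
\begin{equation}\label{cont}
X_i'=X_i''\quad\text{for most }i\notin T .
\end{equation}
Indeed, divergence from a product law is superadditive, so
\[
\E\sum_{i\notin T}D\big(\PP_{Y_i|\bU'\bU''}\,\big\|\,\Gamma(\cdot|X_i')\big)\le I(\bY_{T^c};\bU''|\bU')=o(n).
\]
The same holds with the sequences exchanged, and the rows of $\Gamma$ are distinct.

Now let $T$ contain each $i$ independently with probability $\delta_n\to0$, independently of everything else. By \eqref{prod} and \eqref{infl}, the expected Hamming transport distance from $\PP_{\bU|O}$ to $\prod_j\sigma_j^T$ is $o(n)$. By convexity the same is true of $\PP_{\bU|\bV\bY_{T^c}}$. Couple the two posteriors given $(T,O)$ and apply \eqref{cont}. This gives
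\begin{equation}\label{stab}
\PP(X_i=\cdot\,|O)\approx\PP(X_i=\cdot\,|\bV,\bY_{T^c},Y_i).
\end{equation}
The right side depends on $T$ only through $T\setminus\{i\}$, so \eqref{stab} also holds conditionally on $i\in T$.

\step{The support of each row is determined}
Let $\hU'\sim\sigma$ be independent of $\bU$ given $O$, with lift $\bU'$, and put $A=(\bU,\bV,\hU')$. Let $\sigma_j^{i,y}$ be $\sigma_j$ evaluated at $\bY^{i,y}$. For $y\in\Y(X_i)$,
\[
\PP(Y_i=y|A,\bY_{-i})\propto\Gamma(y|X_i)e^{L_{i,y}},\qquad
L_{i,y}=\sum_j\log\frac{\sigma_j^{i,y}(\hat U_j')}{\sigma_j(\hat U_j')} .
\]
Given $(\bU,O)$, the terms of $L_{i,y}$ are independent. Its variance and the absolute value of its mean are at most $K\sum_j\|\sigma_j^{i,y}-\sigma_j\|^2$. By \eqref{infl} with $T=\{i\}$, we get $\E\max_{y\in\Y(X_i)}|L_{i,y}|\le K$. By Jensen's inequality, $\nu_i=\PP(Y_i=\cdot\,|A,Y^{i-1})$ then satisfies
\[
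\E\max_{y\in\Y(X_i)}\log\frac1{\nu_i(y)}\le K .
\]
On the other hand, $Y_i\in\Y(X_i')$ always, so
\[
\sum_i\E\,\nu_i\big(\Y\setminus\Y(X_i')\big)\le I(\bY;\bU'|A)\le H(\bU'|\hU')=o(n).
\]
Hence $\Y(X_i)\subseteq\Y(X_i')$ for most $i$. Since $\bU$ and $\bU'$ are i.i.d.\ given $O$, the two supports are equal for most $i$. Let $\Y_i$ be the most likely value of $\Y(X_i)$ given $O$. Then $Y_i\in\Y_i$ always, and $\Y(X_i)=\Y_i$ for most $i$.

\step{Exchanging coordinates}
Given $O$, draw $\hU^1,\hU^2$ independently from $\sigma$. Exchange their coordinates on an independent, uniformly random set $B$ to get $\hU^3,\hU^4$, and lift all four independently. Put $A=(B,\bV,\bU^1,\bU^2)$ and $A'=(B,\bV,\bU^3,\bU^4)$. Then $H(A|A')+H(A'|A)=o(n)$. Choose $\delta_n\to0$ so slowly that this is $o(\delta_nn)$, and take $T$ as above.

Given $(B,O)$, the sequences $\bU^1,\bU^2$ are independent samples of the posterior. Therefore $\kappa_i=\PP(Y_i=\cdot\,|A,\bY_{-i})$ satisfies, on $\Y(X_i^1)\cap\Y(X_i^2)$,
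\begin{equation}\label{kappa}
\kappa_i(y)\propto\frac{\Gamma(y|X_i^1)\,\Gamma(y|X_i^2)}{\PP(Y_i=y|\bV,\bY_{-i})}
\propto\Gamma(y|X_i^2)\,\PP(X_i=x|\bV,\bY^{i,y})\big|_{x=X_i^1}.
\end{equation}
The last factor is below $\varepsilon$ with probability at most $K\varepsilon$. By \eqref{stab}, conditionally on $i\in T$, $\kappa_i$ is thus $\approx$ a function of $(A,T,\bY_{T^c})$. With $H_i=(T,\bY_{T^c},Y^{i-1})$, it follows that, conditionally on $i\in T$,
\[
\PP(Y_i=\cdot\,|A,H_i)=\E[\kappa_i|A,H_i]\approx\kappa_i .
\]
The same holds for $A'$ and the corresponding $\kappa_i'$. By the chain rule over $i\in T$ and the choice of $\delta_n$, both $\PP(Y_i=\cdot\,|A,H_i)$ and $\PP(Y_i=\cdot\,|A',H_i)$ are $\approx\PP(Y_i=\cdot\,|A,A',H_i)$, conditionally on $i\in T$. Neither $\kappa_i$ nor $\kappa_i'$ involves $T$, so $\kappa_i\approx\kappa_i'$.

For most $i$, all four rows have support $\Y_i$, and there $\kappa_i$ and $\kappa_i'$ are bounded away from zero in probability. The denominator in \eqref{kappa} cancels in their ratio, which is therefore proportional to one of finitely many vectors. So the ratio is constant for most $i$, that is,
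\begin{equation}\label{four}
\mathsf w(X_i^1)+\mathsf w(X_i^2)=\mathsf w(X_i^3)+\mathsf w(X_i^4)\quad\text{for most }i .
\end{equation}

\step{The inputs are local functions of the source}
Let $F_i(\hU)=\E[\mathsf w(X_i)|O,\hU]$, and let $F_i=\sum_JF_{i,J}$ be its orthogonal (Hoeffding) decomposition under $\sigma$. In the difference of the two sides of \eqref{four}, the terms with $J\subseteq B$ or $J\subseteq B^c$ cancel, and the others are orthogonal. A set with $|J|\ge2$ meets both $B$ and $B^c$ with probability at least $\frac12$. So the mean square of that difference is at least
\[
4\,\E\|\mathsf w(X_i)-F_i\|^2+2\sum_{|J|\ge2}\E\|F_{i,J}\|^2 .
\]
Thus, on average over $i$, $\mathsf w(X_i)$ is close in mean square to a sum of functions of the single $\hat U_j$. Apply Lemma \ref{round} of Appendix \ref{appB}, given $O$, with $\mathcal A=\{\mathsf w(x):\Y(x)=\Y_i\}$. It provides additive maps $\chi_i:\Ucal^n\to\X$, determined by $O$ and with rows of support $\Y_i$, such that $X_i=\chi_i(\hU)$ for most $i$. Let $J_i$ be the set of coordinates on which $\chi_i$ depends, so $|J_i|<|\X|$. Form a graph by joining $i$ to the members of $J_i$.

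For any $D_n\to\infty$, only $o(n)$ source vertices have degree above $D_n$. Redraw $\hU$ at those vertices and lift the result. By \eqref{cont} with $T=\emptyset$, most inputs do not change, and so most $\chi_i(\hU)$ do not change. But if $i$ is adjacent to a redrawn vertex, $\chi_i(\hU)$ changes with conditional probability bounded below. Hence most $i$ have no neighbor of degree above $D_n$. Since $D_n$ may grow arbitrarily slowly,
\begin{equation}\label{nbhd}
\text{a random vertex set of expected size $o(n)$ has a neighborhood of expected size $o(n)$.}
\end{equation}
In particular, $X_i=\chi_i(\hU)=\chi_i(\bU)$ for most $i$.

\step{Comparison with a second observation}
Let $O^*=(\bV^*,\bY^*)$ be a copy of $O$, independent of it given $\bU$. Starred objects are built from $O^*$ by the same rules. Define
\[
\gamma(\mathbf u)\propto\prod_js_j(u_j)P_{V|U}(V_j|u_j)P_{V|U}(V_j^*|u_j)\prod_{i:\,Y_i^*\in\Y_i}\Gamma(Y_i^*|\chi_i(\mathbf u)),
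\]
and define $\gamma^*$ by exchanging $O$ and $O^*$. We claim that
\begin{equation}\label{two}
\E D(\PP_{\bU|OO^*}\|\gamma)=\E D(\PP_{\bU|OO^*}\|\gamma^*)=o(n).
\end{equation}
To see this, compare the law of $(\bU,O^*)$ given $O$ with the following subprobability. Draw $\mathbf u$ from $\sigma$ and $\mathbf v^*$ through $P_{V|U}$. Give $y_i^*$ weight $(1-\varepsilon_n)\Gamma(y_i^*|\chi_i(\mathbf u))$ on $\Y_i$ and $\varepsilon_n/|\Y|$ elsewhere. The posterior of $\mathbf u$ in this model is $\gamma$. By \eqref{prod}, the expected joint divergence is at most
\[
o(n)+K\varepsilon_nn+K\log(1/\varepsilon_n)\sum_i\PP(X_i\ne\chi_i(\bU)),
\]
which is $o(n)$ if $\varepsilon_n\to0$ slowly. The chain rule and symmetry give \eqref{two}.

Consider a family of disjoint blocks of source positions, determined by $(O,O^*)$, such that no $J_i$ or $J_i^*$ meets two blocks. Condition on the coordinates outside all the blocks. Under $\gamma$ and under $\gamma^*$, the blocks are then independent. By \eqref{two} and superadditivity, the conditional law of most blocks under $\PP_{\bU|OO^*}$ is close to their conditional laws under both $\gamma$ and $\gamma^*$.

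We apply this to the blocks $J_i\cup J_i^*$ and to the singletons $\{j\}$. Fix $D$, and keep the blocks whose members have degree at most $D$ in both graphs. Greedy coloring splits them into a bounded number of families of the above kind. On each of them, every pattern has conditional probability at least some $c_D>0$ under $\gamma$ and $\gamma^*$. By \eqref{nbhd}, the expected fraction of discarded blocks vanishes as $n\to\infty$ and then $D\to\infty$.

For most retained $i$, every pattern on $J_i\cup J_i^*$ therefore has probability at least $c_D/2$ under $\PP_{\bU|OO^*}$. Since $\chi_i(\bU)=X_i=\chi_i^*(\bU)$ for most $i$, we conclude that
\begin{equation}\label{same}
\chi_i=\chi_i^*\quad\text{as maps, for most }i .
\end{equation}
By \eqref{nbhd}, most $j$ then have the same neighbors, with the same maps, in both graphs. Comparing the conditional laws of $U_j$ under $\gamma$ and $\gamma^*$ gives
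\begin{equation}\label{shat}
s_j\approx\hat s_j(\bY),\qquad\text{where}\quad
\hat s_j(\mathbf y)(u_j)\propto s_j^*(u_j)\prod_{i:\,j\in J_i^*}\frac{\Gamma(y_i|\chi_i^*(\mathbf u))}{\Gamma(Y_i^*|\chi_i^*(\mathbf u))},\quad y_i\in\Y_i^* .
\end{equation}
By additivity, $\hat s_j$ does not depend on the other coordinates of $\mathbf u$, so it is determined by $O^*$. For most $j$ of degree at most $D$, given $(\bU,O^*)$, the neighboring outputs take each pattern in $\prod\Y_i^*$ with probability bounded below. So \eqref{sj} and \eqref{shat} imply
\begin{equation}\label{all}
\max_{\mathbf y}\dist(\hat s_j(\mathbf y),\Pi)\approx0 .
\end{equation}

\step{Construction of the layout}
Let $M$ be the bound in (B). A connected vertex set of the starred graph defines a connected cell: fix the source letters outside the set arbitrarily, use the maps $\chi_i^*$, and take the prior
\begin{equation}\label{prior}
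\mu(u^k)\propto\prod_js_j^*(u_j)\Big/\prod_i\Gamma(Y_i^*|\chi_i^*(u^k)),
\end{equation}
with products over the set. Additivity ensures that fixing the outside letters removes no edge inside the set. It also shows that the posteriors of the cell are products of the $\hat s_j(\mathbf y)$, with $y_i=Y_i^*$ outside the set.

There are finitely many $(k,l,\chi)$ with $k+l\le M+1$, and the $s_j^*$ lie in a compact set of positive laws. So, by compactness, a cell of this size whose $\hat s_j(\mathbf y)$ are all close enough to $\Pi$ is arbitrarily close to a matched cell with the same maps. No connected matched cell has $M+1$ vertices. By \eqref{all} and repeated use of \eqref{nbhd}, most vertices therefore lie in components with at most $M$ vertices, whose cells are close to $\mathcal C$.

Put $Z=(\bU,O^*)$. Give each component the nearest matched prior with the same maps, provided that one exists and that $\chi_i^*(\bU)=X_i$ throughout the component. Split every other component into digital cells, using the inputs $X_i$ and a fixed prior from $\Pi$. Most vertices are not in split components. Property (i) holds by construction, and (ii) follows from \eqref{sj} and \eqref{shat}.

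For (iii), the law of $X_i$ given $O$ is $\approx$ the law of $\chi_i(\hU)$ under $\sigma$. For most $i$, the layout uses the map $\chi_i$, by \eqref{same}. Moreover, $Q(\bU=\cdot\,|\bV,\bY)$ is a product with factors $\approx\sigma_j$. Together with \eqref{nbhd}, this proves (iii).

For (iv), extend $F$ continuously to all priors and put $\bar F(c,u^k)=F(c,u^k)-\E_cF(c,U^k)$. For a cell with additive maps, the number $N_c$ of possible pairs $(v^k,y^l)$ is the same for every $u^k$. On these pairs define the bounded function
\[
F^\circ(c,u^k,v^k,y^l)=\frac{\bar F(c,u^k)}{N_c\,P_{V|U}^k(v^k|u^k)\,\Gamma^l(y^l|\chi(u^k))} .
\]
Under the law of the cell, its mean given $U^k$ is $\bar F$, and its mean given $(V^k,Y^l)$ is zero. Chebyshev's inequality given $Z$ shows that $\sum_cF^\circ=\sum_c\bar F+o_P(n)$.

Now replace the cells by the components of the unstarred graph with at most $M$ vertices, with priors given by the unstarred version of \eqref{prior}, and replace $\bU$ by $\hU$. By \eqref{nbhd}, \eqref{same} and \eqref{shat}, most cells keep their positions and maps, and their priors change by $o_P(1)$. So $\sum_cF^\circ$ changes by $o_P(n)$. The new cells are determined by $O$, and their posteriors given $O$ are exactly the products of the $\sigma_j$. Given $O$, the new terms are thus independent, bounded and centered, and their sum is $o_P(n)$. This proves (iv).\hfill\IEEEQED

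\section{Rounding an additive function}\label{appB}
The following is a qualitative statement of the type proved in \cite{FKN,JOW}. We include a proof of the form that we need.

\begin{lemma}\label{round}
Fix a finite set $\mathcal A\subset\mathbb R^d$ and $c_0,\varepsilon>0$. There is $\eta>0$ with the following property, for every $n$. Let $U_1,\dots,U_n$ be independent, each taking every value in $\Ucal$ with probability at least $c_0$. If $G=\sum_jG_j(U_j)$ satisfies $\E\dist(G,\mathcal A)^2\le\eta$, then there is $G'=\sum_jG_j'(U_j)$, with all its values in $\mathcal A$, such that $\E\|G-G'\|^2\le\varepsilon$.
\end{lemma}
\begin{IEEEproof}
Take a sequence of instances with $\eta\to0$. The second moments of $G$ are bounded. Conditioning on $U_j=u$ and on $U_j=u'$ shows that $G_j(u)-G_j(u')$ lies within $2\sqrt{\eta/c_0}$ of the finite set $\mathcal A-\mathcal A$. So the oscillation of each $G_j$ is either $O(\sqrt\eta)$ or at least a positive constant. Since the variance is bounded, the number of terms of the second kind is bounded.

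Along a subsequence, the covariance of the sum of the other terms converges. By Lindeberg's theorem, this sum, centered, converges to a Gaussian vector with the limiting covariance. Conditioning on the coordinates of the second kind shows that the limit has finite support. Hence the covariance tends to zero.

Thus $G$ is close in mean square to a sum over boundedly many coordinates, each of whose values is close to $\mathcal A$. Round these values to $\mathcal A$. The mixed second differences of the rounded function tend to zero and lie in a finite set, so they eventually vanish. The rounded function is then a sum of functions of single coordinates.
\end{IEEEproof}

\end{document}
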